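# The Price of Tuning: Minimax Regret for Ridge, Lasso, and Pretest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who estimate many parameters at once often shrink their estimates by an amount chosen from the data. Abadie and Kasy (2017) proved that, under bounded fourth moments, tuned ridge, lasso, and pretest estimators of $n$ means approach the loss of the best regularization parameter in hindsight. We determine how fast this can happen with normal errors, and we allow arbitrary means. The minimax regret is of order $1/n$ for ridge and of order $(\log n)^2(\log\log n)/n$ for lasso. For pretest it is asymptotically equal to $4e^{-1/2}\pi^{-3/4}(\log n)^{1/4}(\log\log n)^{1/2}n^{-1/2}$. Explicit selectors attain these bounds. No selector improves on them, even under bounded fourth moments. For cross-validation we obtain a root-$n$ rate for every monotone family of estimators, without normality.

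## 1. Introduction

Studies of teachers, neighborhoods, or firms produce long lists of noisy estimates. Shrinking these estimates can reduce their squared error substantially, but the right amount of shrinkage is unknown and has to be learned from the same data. This article asks how much is lost in that step.

The starting point is the uniform loss consistency theorem of Abadie and Kasy (2017, Theorem 2), which they apply to Stein's unbiased risk estimate (SURE) and to cross-validation (CV). For ridge, lasso, and pretest, they show that the gap between the loss of the tuned estimator and the smallest loss in its family vanishes in probability. The convergence is uniform over classes of i.i.d. means with bounded fourth moments. The theorem gives no rate, so it does not distinguish among the three estimators or among ways of tuning them.

**Setup.** We observe $X_i\sim N(\mu_i,1)$ and estimate $\mu_i$ by $m(X_i,\widehat\lambda)$, for $i=1,\dots,n$. We call the gap just described the *regret* of $\widehat\lambda$. We study its expectation in the worst case over the means.

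**The risk function.** The difficulty of tuning depends on the shape of risk as a function of $\lambda$. The risk of lasso is convex in $\Phi(\lambda)$, and it satisfies a curvature bound that holds for all means. The risk of pretest can be constant in $\lambda$. Near such a configuration, many thresholds are plausible and the data can barely tell them apart.

**Data-driven choice of regularization parameters.** Our main result gives the exact order of minimax regret for all three estimators, and the exact constant for pretest. The ridge rate is essentially classical. For lasso, the best earlier bound we know of that holds for all means is of order $n^{-1/2}$, up to logarithms. We reduce it to $(\log n)^2(\log\log n)/n$ with a new selector, and show that even the iterated logarithm is necessary. For pretest, the Abadie–Kasy criterion with a suitable density estimator is asymptotically minimax. A second result adds a rate to their theorem on cross-validation, under weaker assumptions.

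**Roadmap.** Section 2 defines the problem and reviews related work. Section 3 describes the risk functions. Section 4 contains the selectors and the main results. Section 5 discusses the rates, and Section 6 concludes. All proofs are in the appendix.

## 2. Setup

Let $X_i=\mu_i+Z_i$, where $Z_1,\dots,Z_n$ are standard normal and the $2n$ variables $\mu_i,Z_i$ are independent. We consider three classes of data generating processes:

- $\mathcal Q_{\rm all}$, where each $\mu_i$ has its own arbitrary distribution;
- $\mathcal Q_{\rm fix}$, where $(\mu_1,\dots,\mu_n)$ is an arbitrary fixed vector;
- $\mathcal Q_4$, where the $\mu_i$ are i.i.d. with $E[\mu_i^4]\le4$.

The first class contains the other two. The last is of the type studied by Abadie and Kasy.

**Componentwise estimators.** For $\lambda\in[0,\infty]$, ridge, lasso, and pretest are
$$m_R(x,\lambda)=\frac{x}{1+\lambda},\qquad m_L(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+,\qquad m_{PT}(x,\lambda)=x\,1(|x|>\lambda).$$

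**Loss and risk.** For a given family $m$, let
$$L_n(\lambda)=\frac1n\sum_{i=1}^n\big(m(X_i,\lambda)-\mu_i\big)^2,\qquad R(\lambda)=E[L_n(\lambda)].$$
Thus $R$ is compound risk on $\mathcal Q_{\rm fix}$ and integrated risk on $\mathcal Q_4$.

**Regularization parameter.** A selector $\widehat\lambda$ is any measurable function of $X_1,\dots,X_n$ with values in $[0,\infty]$. Its regret and the minimax regret are
$$\rho_n(\widehat\lambda)=L_n(\widehat\lambda)-\inf_{\lambda\in[0,\infty]}L_n(\lambda),\qquad \mathcal M_n(m,\mathcal Q)=\inf_{\widehat\lambda}\sup_{\mathcal Q}E[\rho_n(\widehat\lambda)].$$

**Notation.** Let $(X,\mu,Z)$ be the component $(X_i,\mu_i,Z_i)$ at a uniformly drawn index. Let $f$ be the density of $X$, and put
$$g(\lambda)=f(\lambda)+f(-\lambda),\qquad S(\lambda)=P(|X|>\lambda).$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_s$ for the $N(0,s)$ density. Throughout, $n$ is sufficiently large and
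$$T=\sqrt{\log n},\qquad\Lambda=4T,\qquad\ell=\log\log n=2\log T.$$
Let $\lambda^*$ minimize $R$ on $[0,\Lambda]$, and let $\Delta(\lambda)=R(\lambda)-R(\lambda^*)$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the data generating process.

### 2.1 Statistical literature

For ridge, a tuning cost of order $1/n$ is familiar from James and Stein (1961) and Stein (1981). Ghosh et al. (2025) obtain fast rates for SURE over much richer classes of smooth shrinkage rules.

For lasso, Donoho and Johnstone (1995) bound the excess risk of a hybrid SURE threshold by $n^{-1/2}$ times a power of $\log n$, uniformly over all means. Cai and Zhou (2009) extend that approach to block thresholding. Jiang and Zhang (2013) show that false discovery rate thresholds come within a factor $1+o(1)$ of the oracle risk for sparse means. Tibshirani and Rosset (2019) study the optimism caused by tuning. Mousavi, Maleki, and Baraniuk (2013) use quasi-convexity of lasso risk to tune by an estimated derivative, and Deledalle et al. (2014) also estimate that derivative. Our selector builds on this idea, and Lemma 1 strengthens quasi-convexity.

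For pretest, Deledalle, Peyré, and Fadili (2013) and Abadie and Kasy (2017) construct consistent risk estimates. Closest to our analysis is Chen et al. (2025). They combine Stein's identity with the sinc kernel to choose thresholds in a selection problem with linear payoffs, and they obtain upper and lower regret bounds of order $n^{-1/2}$ up to logarithms. We borrow this use of the sinc kernel, which is also a standard tool for normal mixture densities (Kim, 2014).

A separate literature studies regret relative to the best of all componentwise rules, under conditions on the size of the means (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). The estimators there are not confined to a given family, so those bounds do not determine $\mathcal M_n$.

## 3. The risk function

### 3.1 Lasso

Let $W_i=\operatorname{sgn}(X_i)Z_i$ and $W=\operatorname{sgn}(X)Z$. The loss of lasso is continuous and piecewise quadratic in $\lambda$, with derivative $2D_n$, where
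$$D_n(\lambda)=\frac1n\sum_{i=1}^n(\lambda-W_i)1(|X_i|>\lambda).$$
Hence $R'=2D$ with $D=E[D_n]$. Put $V(\lambda)=E[(\lambda-W)^21(|X|>\lambda)]$.

**Lemma 1 (Curvature of lasso risk).** *For every process in $\mathcal Q_{\rm all}$ and every $\lambda\ge0$,*
$$D=\lambda S-g,\qquad\Big(\frac D\phi\Big)'=\frac V\phi>0,\qquad\Big(\frac DS\Big)'\ge\frac1{48(1+\lambda)^2},\qquad g\le2(1+\lambda)S.$$

The second relation says that $R$ is a convex function of $\Phi(\lambda)$.

### 3.2 Pretest

Let $\mathcal A=\{\lambda\in[0,\Lambda]:\Delta(\lambda)\le n^{-1/3}\}$ be the set of nearly optimal thresholds, and let $\bar\lambda=\max\mathcal A$.

**Lemma 2 (Nearly optimal pretest thresholds).** *For every process in $\mathcal Q_{\rm all}$,*
$$R(\lambda)=1+\int_0^\lambda(x^2-2)g(x)\,dx+2\lambda g(\lambda),\qquad R'(\lambda)=2\lambda e^{-\lambda^2/4}\big(e^{\lambda^2/4}g(\lambda)\big)'.\tag{1}$$
*Moreover, $E[X^41(|X|\le\bar\lambda)]\le C$, and $g(x)\le Ce^{-c\lambda^2}$ whenever $\lambda\in\mathcal A$ and $|x-\lambda|\le c\lambda$.*

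The formula for $R$ is a case of Lemma 3 in Abadie and Kasy (2017). The other claims explain why we need no moment condition: the observations set to zero by a nearly optimal threshold automatically satisfy a fourth moment bound. Equation (1) also shows that $R$ is constant when $\mu\sim N(0,1)$.

## 4. Data-driven choice of regularization parameters

### 4.1 Selectors based on Stein's identity

**Ridge.** We use the minimizer of SURE, given by $1/(1+\widehat\lambda_R)=(1-n/\sum_iX_i^2)_+$.

**Lasso.** Define the kernel
$$K_L(t)=\frac1{2\pi}\int_{\mathbb R}\cos(\omega t)\Big[1-\exp\Big(-\frac{\Lambda^2}{\cosh(\omega/\Lambda)}\Big)\Big]d\omega,$$
and estimate $D=\lambda S-g$ by
$$\widehat D(\lambda)=\frac1n\sum_{i=1}^n\big[\lambda1(|X_i|>\lambda)-K_L(X_i-\lambda)-K_L(X_i+\lambda)\big].$$
The function $D$ is negative on an initial interval, whereas $\widehat D$ may change sign many times. We replace the set where $\widehat D$ is negative by an initial interval with the same normal probability:
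$$\widehat\lambda_L=\Phi^{-1}\Big(\frac12+\int_0^\Lambda1\big(\widehat D(\lambda)<0\big)\phi(\lambda)\,d\lambda\Big).$$

**Pretest.** Let $K(t)=\sin(Tt)/(\pi t)$ and
$$r_n(\lambda)=1+\frac1n\sum_{i=1}^n\Big[(X_i^2-2)1(|X_i|\le\lambda)+2\lambda\big(K(X_i-\lambda)+K(X_i+\lambda)\big)\Big].$$
Up to an additive constant, this is the Abadie–Kasy criterion with a sinc kernel density estimator. Let $\widehat\lambda_{PT}$ minimize $r_n$ over $[0,\Lambda]$, to within $1/n$.

### 4.2 Minimax regret

**Theorem 1 (Minimax regret).** *Let $\mathcal Q$ be any of $\mathcal Q_{\rm all}$, $\mathcal Q_{\rm fix}$, and $\mathcal Q_4$. Then, for all sufficiently large $n$:*

*(i) For ridge,*
$$\frac cn\le\mathcal M_n(m_R,\mathcal Q)\le\frac Cn.$$

*(ii) For lasso,*
$$c\,\frac{(\log n)^2\log\log n}{n}\le\mathcal M_n(m_L,\mathcal Q)\le C\,\frac{(\log n)^2\log\log n}{n}.$$

*(iii) For pretest, with $c_*=4e^{-1/2}\pi^{-3/4}\approx1.03$,*
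$$\mathcal M_n(m_{PT},\mathcal Q)=(c_*+o(1))\,\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n}.$$

*The selectors $\widehat\lambda_R$, $\widehat\lambda_L$, and $\widehat\lambda_{PT}$ attain the respective upper bounds uniformly over $\mathcal Q_{\rm all}$.*

Regret is non-negative, so Markov's inequality gives uniform loss consistency with no condition on the means. For the two thresholding estimators, the lower bounds persist if the benchmark is oracle risk rather than oracle loss.

**Corollary 1 (Excess risk).** *The upper bound in (i), and all of (ii) and (iii), remain true when $E[\rho_n(\widehat\lambda)]$ is replaced by $E[L_n(\widehat\lambda)]-\inf_{\lambda\in[0,\infty]}R(\lambda)$.*

### 4.3 Cross-validation

In this subsection we drop normality and suppose that a hold-out observation $x_i$ is available for each unit. The vectors $(X_i,x_i,\mu_i,\sigma_i)$ are independent across $i$. Given $(\mu_i,\sigma_i)$, the variables $X_i$ and $x_i$ are independent, with mean $\mu_i$ and variances at most $\sigma_i^2$. Let $\bar\sigma\in(0,\infty]$ be a non-random upper bound on all the $\sigma_i$.

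**Theorem 2 (Cross-validation).** *Suppose that $m(x,\lambda)$ is monotonic in $\lambda$, with $m(x,0)=x$ and $m(x,\infty)=0$. If $\widehat\lambda$ minimizes $\sum_i(m(X_i,\lambda)-x_i)^2$, then for all $n$ and all $\epsilon>0$,*
$$P\big(\rho_n(\widehat\lambda)>\epsilon\big)\le\frac C{\epsilon\sqrt n}\min\Big\{\bar\sigma^2,\ \Big(\frac1n\sum_{i=1}^nE[\sigma_i^2X_i^2]\Big)^{1/2}\Big\},$$
*where $C$ is an absolute constant.*

The second term in the minimum is bounded under the assumptions of Theorem 4 in Abadie and Kasy (2017). Their loss consistency result therefore holds at rate $n^{-1/2}$, and for every monotone family. The first term shows that the means can be arbitrary when the error variances are bounded. As in their result, loss refers to the estimator that leaves out the hold-out observations.

## 5. Discussion

The hard cases for lasso in our proof have most means of order $1/T$ and an optimal threshold near $T$. The curvature of risk is then of order $S/T^2$. The density of $X$ falls exponentially fast near the threshold, and the slope of risk can be estimated only with squared error of order $T^2\ell S/n$. The ratio of these two quantities is the rate $T^4\ell/n$.

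The hard cases for pretest have nearly standard normal means. The standard deviation of $r_n(\lambda)$ is then about $2\lambda\sqrt{g(\lambda)T/(\pi n)}$. This is largest at $\lambda=2$, close to the conventional critical value, where it equals $c_*\sqrt{T/n}$. There are $T^{1+o(1)}$ distinguishable thresholds nearby, and choosing among them costs a further factor $\sqrt{2\log T}=\sqrt\ell$.

## 6. Conclusion

Ridge, lasso, and pretest can all be tuned consistently for arbitrary means, but at different costs. Lasso can be tuned almost as accurately as ridge. The worst-case cost for pretest is larger by a factor of about $\sqrt n$, however the threshold is selected.

These results have limits. Theorem 1 assumes normal errors with a known common variance, and its lower bounds concern the choice of $\lambda$ within a family. The constant in part (iii) is asymptotic and need not be accurate at moderate $n$. We have not determined the sharp constant for lasso.

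## Appendix

### A.1 Preliminary results

**Proof of Lemma 1.** Let $w(u)=P(u>-\mu)+P(u>\mu)$. Splitting on the sign of $X$ gives
$$P(|X|>\lambda,\ W-\lambda\in du)=w(u)\phi(\lambda+u)\,du.$$
Hence
$$H(\lambda):=\frac{S(\lambda)}{\phi(\lambda)}=\int w(u)e^{-\lambda u-u^2/2}\,du.\tag{A.1}$$
Differentiating under the integral yields $\phi H'=D$, $\phi H''=V$, and
$$(D/S)'=(\log H)''=\operatorname{var}(W\mid|X|>\lambda).$$
Since $S'=-g$, we also have $\phi H'=\lambda S-g$.

Put $a=\lambda-|\mu|$. The Mills ratio bound gives $\phi(a_+)\le(1+a_+)\Phi(-a_+)\le(1+\lambda)\Phi(-a)$. Also, $E[\Phi(-a)]\le S(\lambda)$. Both $g(\lambda)$ and $w(u)\phi(\lambda+u)$ are at most $2E[\phi(a_+)]$, and hence at most $2(1+\lambda)S(\lambda)$. This proves the last claim and bounds the conditional density of $W$ by $2(1+\lambda)$. A density bounded by $b$ has variance at least $1/(12b^2)$, which proves the third claim. ∎

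**Proof of Lemma 2.** With $Y_i=X_i^2-2X_iZ_i$,
$$L_n(\lambda)=\frac1n\sum_iZ_i^2+\frac1n\sum_iY_i1(|X_i|\le\lambda).\tag{A.2}$$
Since $E[Z\mid X=x]f(x)=-f'(x)$, integration by parts gives (1).

From $Y\ge X^2/2-2Z^2$ we obtain
$$Y\ge X^2/4-2Z^21(|Z|>|X|/3).\tag{A.3}$$
For $1\le x\le\bar\lambda$ we have
$$E[Y1(x<|X|\le\bar\lambda)]=R(\bar\lambda)-R(x)\le n^{-1/3}=e^{-\Lambda^2/48}.$$
Together with (A.3), this gives $P(x<|X|\le\bar\lambda)\le Ce^{-cx^2}$, and the fourth moment bound follows.

The bound on $g$ is trivial for $\lambda\le2$. For $\lambda\in\mathcal A$ with $\lambda>2$, the tail bound provides $y\in[\lambda-1,\lambda]$ with $g(y)\le Ce^{-c\lambda^2}$. The inequality $(y-\mu)^2\le2(x-\mu)^2+2(x-y)^2$ and Jensen's inequality give $g(x)\le2\sqrt{g(y)}\,e^{(x-y)^2/2}$. The claim follows after decreasing $c$. ∎

The next lemma is a standard bound for monotone processes (see Pollard, 1990).

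**Lemma A.1.** *Let $a_1,\dots,a_n$ be independent random functions on an interval. Suppose each has constant sign, and that $|a_i|$ is nondecreasing with supremum $b_i$. Then*
$$E\sup_\lambda\Big|\sum_i\big(a_i(\lambda)-E[a_i(\lambda)]\big)\Big|^2\le C\sum_iE[b_i^2].$$

**Proof.** Symmetrize with random signs and condition on the $a_i$. The vector $a(\lambda)$ satisfies
$$\|a(\lambda)-a(\lambda')\|^2\le\big|\|a(\lambda)\|^2-\|a(\lambda')\|^2\big|.$$
Its range is therefore covered by $1+\|b\|^2/\epsilon^2$ balls of radius $\epsilon$. Dudley's entropy bound shows that the conditional second moment of the supremum is at most $C\|b\|^2$. ∎

Both lower bounds for thresholding use the polynomials $p_k(u)=E[(2u+\mathrm i\sqrt2Z)^k]$, which satisfy
$$\big((p_k\phi)*\phi\big)(x)=x^k\phi_2(x).\tag{A.4}$$
To see this, let $\mu\sim N(0,1)$, so that $\mu$ given $X=x$ is $N(x/2,1/2)$. For independent standard normals $Z',Z''$, rotation invariance gives $E[p_k(\mu)\mid X=x]=E[(x+\sqrt2(Z'+\mathrm iZ''))^k]=x^k$.

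To prove Theorem 1, it suffices to prove the upper bounds on $\mathcal Q_{\rm all}$ and the lower bounds on $\mathcal Q_4$. The lower bounds then hold on $\mathcal Q_{\rm fix}$, because an average over the means is at most a supremum.

### A.2 Proof of Theorem 1(i)

Write $s=1/(1+\lambda)\in[0,1]$. Up to a term free of $s$, $nL_n$ equals $\|\boldsymbol X\|^2(s-\tilde s)^2$, where $\tilde s=1-\langle\boldsymbol X,\boldsymbol Z\rangle/\|\boldsymbol X\|^2$.

*Upper bound.* Our choice $\widehat s$ is the projection of $\bar s=1-n/\|\boldsymbol X\|^2$ onto $[0,1]$. For every $s\in[0,1]$,
$$(\widehat s-\tilde s)^2-(s-\tilde s)^2\le-(\widehat s-s)^2+2(\bar s-\tilde s)(\widehat s-s)\le(\bar s-\tilde s)^2.$$
Condition on the means and rotate so that only the first is nonzero. With $Q=\sum_{i\ge2}Z_i^2$, the Cauchy–Schwarz inequality gives
$$n\rho_n(\widehat\lambda_R)\le\frac{(X_1Z_1+Q-n)^2}{X_1^2+Q}\le Z_1^2+\frac{(Q-n)^2}Q.$$
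The right side has expectation $3+9/(n-3)$.

*Lower bound.* Take $\mu_i\sim N(0,1)$. Given $\boldsymbol X$, the variable $U=\sqrt2\|\boldsymbol X\|(\tilde s-1/2)$ is standard normal. If $\|\boldsymbol X\|\ge2$ and $|U|\le1$, then $\tilde s\in[0,1]$. In that case any selector has $n\rho_n=(U-u)^2/2$, where $u$ is a function of $\boldsymbol X$. By symmetry, $E[(U-u)^21(|U|\le1)\mid\boldsymbol X]\ge E[U^21(|U|\le1)]>0$. ∎

### A.3 Proof of Theorem 1(ii)

For a random function $\xi$ on $[0,\Lambda]$, define
$$I(\xi)=\int_0^\Lambda|\xi(\lambda)|\,1\big(|\xi(\lambda)|\ge|D(\lambda)|/2\big)\,d\lambda.$$
For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma A.2.** *If $\|\xi(\lambda)\|_4\le\sqrt{\kappa S(\lambda)}+b$ on $[0,\Lambda]$, with $\kappa,b>0$, then $E[I(\xi)]\le C(\kappa T^2+bT)$.*

**Proof.** Put $\sigma=\sqrt{\kappa S}$, $\psi=D/S$, and $u=D/\sigma=\psi\sigma/\kappa$. Where $\sigma\le b$, the expected integrand is at most $2b$. Elsewhere it is at most $\min(2\sigma,32\sigma^3/D^2)\le C\sigma/(1+u^2)$. It remains to show that $\int_0^\Lambda\sigma/(1+u^2)\le C\kappa T^2$.

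Let $\gamma=1/(48(1+\Lambda)^2)$. By Lemma 1, $\psi'\ge\gamma$ and
$$\sigma'=-\frac{\lambda-\psi}2\,\sigma\le0,\qquad u'=\frac\sigma\kappa\Big(\psi'+\frac{\psi^2-\lambda\psi}2\Big).$$
Since $\psi$ is increasing, the set $\{\lambda\in[0,\Lambda]:\lambda\psi(\lambda)\le\gamma\}$ is an interval $[0,\lambda_0]$. On it, $u'\ge\gamma\sigma/(2\kappa)$. A change of variables bounds its contribution by $2\pi\kappa/\gamma$.

If $\lambda_0<\Lambda$, put $\psi_0=\psi(\lambda_0)=\gamma/\lambda_0$. Where $\lambda>\lambda_0$ and $\psi\le\lambda/2$, we have $\sigma\le-4\sigma'/\lambda_0$ and $u\ge\psi_0\sigma/\kappa$. Because $\sigma$ is monotone, this set contributes at most
$$\frac4{\lambda_0}\int_0^\infty\frac{ds}{1+(\psi_0s/\kappa)^2}=\frac{2\pi\kappa}\gamma.$$
On the remaining set, $\psi^2>\lambda\psi/2>\gamma/2$, so $\sigma/(1+u^2)\le\kappa/(2\psi)\le\kappa/\sqrt\gamma$. It contributes at most $\kappa\Lambda/\sqrt\gamma$. ∎

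**Lemma A.3.** *We have $E[I(D_n-D)]\le CT^4/n$ and $E[I(\widehat D-D)]\le CT^4\ell/n$.*

**Proof.** Consider $n$ independent variables whose second moments average at most $v$ and whose fourth moments average at most $B^2v$. Expanding the fourth power shows that their centered mean has $L^4$ norm at most
$$C\big(\sqrt{v/n}+B/n\big).\tag{A.5}$$
For the summands of $D_n$, splitting on $|Z|\le\Lambda$ shows that we may take $v=CT^2(S+n^{-7})$ and $B=CT$. Lemma A.2 gives the first claim.

For the second, let $\chi(\omega)=1-\exp(-\Lambda^2/\cosh(\omega/\Lambda))$ be the Fourier transform of $K_L$. For $|y|\le1$ we have $\operatorname{Re}\cosh(x+\mathrm iy)\ge\frac12\cosh x$. Also, $|1-e^{-z}|\le\min(2,|z|)$ when $\operatorname{Re}z\ge0$. Thus $\chi$ is analytic on $|\operatorname{Im}\omega|\le\Lambda$, where
$$|\chi(\omega)|\le\min\big(2,\ 4\Lambda^2e^{-|\operatorname{Re}\omega|/\Lambda}\big).$$
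Integrating this bound controls $\sup|K_L|$. Shifting the contour to $\operatorname{Im}\omega=\pm\Lambda/2$ and applying Plancherel's identity controls the tails. The result is
$$\sup_t|K_L(t)|\le CT\ell,\qquad\int K_L(t)^2e^{\Lambda|t|}\,dt\le CT\ell.$$

For all real $a$ and $t$,
$$\phi(a+t)\le\phi\big(\min(|a|,\Lambda)\big)e^{\Lambda|t|}\le\big(\phi(a)+n^{-8}\big)e^{\Lambda|t|}.$$
Take $a=\pm\lambda-\mu$, average over $\mu$, and use $g\le2(1+\lambda)S$. This yields
$$E\big[(K_L(X-\lambda)+K_L(X+\lambda))^2\big]\le CT^2\ell\,\big(S(\lambda)+n^{-8}\big).$$
So (A.5) applies to $\widehat D$ with $v=CT^2\ell(S+n^{-8})$ and $B=CT\ell$.

Finally, splitting the integral at $|\omega|=\Lambda$ bounds the bias:
$$|E[\widehat D]-D|\le\frac1\pi\int e^{-\omega^2/2}|1-\chi(\omega)|\,d\omega\le Cn^{-8}.$$
Apply Lemma A.2 with $\kappa=CT^2\ell/n$ and $b=CT\ell/n$. ∎

**Lemma A.4.** *Every selector satisfies*
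$$E[\rho_n(\widehat\lambda)]\ge\tfrac12E[\Delta(\min(\widehat\lambda,\Lambda))]-CT^4/n.$$
*If $\widehat\lambda\le\Lambda$, then also $E[\rho_n(\widehat\lambda)]\le\frac32E[\Delta(\widehat\lambda)]+CT^4/n$.*

**Proof.** By Lemma 1, $D$ has constant sign on each side of $\lambda^*$ in $[0,\Lambda]$. Integrating $D_n-D$ from $\lambda^*$ to any $\lambda\le\Lambda$ therefore gives
$$|L_n(\lambda)-L_n(\lambda^*)-\Delta(\lambda)|\le\tfrac12\Delta(\lambda)+2I(D_n-D).$$
For $\lambda>\Lambda$, the bound $D_n(\lambda)\ge-n^{-1}\sum_i(|Z_i|-\lambda)_+$ gives
$$L_n(\lambda)\ge L_n(\Lambda)-\frac1n\sum_i(|Z_i|-\Lambda)_+^2.$$
The subtracted term has expectation at most $Cn^{-8}$. Both claims now follow from Lemma A.3. ∎

**Upper bound.** The interval $[0,\widehat\lambda_L]$ has the same normal probability as $\{\lambda\in[0,\Lambda]:\widehat D(\lambda)<0\}$, and $D/\phi$ is increasing. Hence $\int_0^{\widehat\lambda_L}D\le\int_0^\Lambda D\,1(\widehat D<0)$. It follows that
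$$\Delta(\widehat\lambda_L)\le2\int_0^\Lambda D\,\big[1(\widehat D<0)-1(D<0)\big]\le2I(\widehat D-D).$$
The last step holds because $|\widehat D-D|\ge|D|$ wherever the two indicators differ. Lemmas A.3 and A.4 give $E[\rho_n(\widehat\lambda_L)]\le CT^4\ell/n$.

**Lower bound.** We construct two distributions of $\mu$ that cannot be reliably distinguished and whose optimal thresholds lie on opposite sides of $T$.

*Step 1: a concentrated perturbation.* Let $k=\lceil10\log T\rceil$ and $N=\lfloor T\rfloor$. Define
$$\Pi(t)=\prod_{j=k+1}^N\Big(1+\frac{\mathrm iTt}{48j}\Big),\qquad\Omega=\sum_{j=k+1}^N\frac T{48j}\asymp T\ell,\qquad\theta=\sqrt{\frac{\Omega\,\phi(T)}n}.$$
With $y=Tt/(4k)$, put
$$h(T+t)=\theta\,e^{-t^2/4}\,e^{-ky}(1-y)^k\,\frac{\operatorname{Im}\Pi(t)}{\Omega t},$$
so that $h(T)=\theta$. The last factor is modeled on the reproducing kernels of de Branges (1968).

The argument of $\Pi(t)$ is a sum of arctangents and is at most $\Omega|t|$ in absolute value. Hence $|\operatorname{Im}\Pi|\le|\Pi|\min(1,\Omega|t|)$. The bounds $\sum_{j>k}j^{-2}\le1/k$ and $\sum_{j\ge1}\log(1+x^2/j^2)\le\pi|x|$ give
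$$\log|\Pi(t)|\le\frac k6\min(y^2,|y|).$$
Moreover, $\log(1-y)\le-y-\frac14\min(y^2,|y|)$ for $y<1$, and $\log(y-1)\le y/3$ for $y>1$. Thus $e^{-ky}|1-y|^k|\Pi(t)|$ is at most $e^{-2ky}$ for $y\le1$ and at most $e^{-k/2}$ for $y\ge1$. Consequently,
$$h(T+t)^2\le\theta^2e^{-t^2/2}\big(e^{-Tt}+T^{-10}\big)\min\big(1,(\Omega t)^{-2}\big).\tag{A.6}$$

Completing the square shows that $h(x)=\theta n^{1/16}(p\,\phi_2)(x-T/2)$ for a real polynomial $p$ of degree at most $N$. The absolute values of its coefficients sum to at most $C(1+T)^{2N}=n^{o(1)}$. For $j\le N$ we also have $\int(1+u^4)|p_j(u)|\phi(u)\,du\le(CN)^N=n^{o(1)}$. By (A.4), $h=q*\phi$ for a real function $q$ with
$$\int(1+u^4)|q(u)|\,du\le\theta n^{1/16+o(1)}=n^{-11/16+o(1)}=o\big(T^{-10}\phi(T)\big).\tag{A.7}$$

*Step 2: two distributions.* For $b\in[0,2]$, define the positive measures
$$G_0=\tfrac12(\delta_{b/T}+\delta_{-b/T})+T^{-10}\phi(T)\,\delta_T+|q(u)|\,du,\qquad G_\pm=G_0\pm q(u)\,du.$$
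Their masses tend to one and their fourth moments tend to zero. The functions $f,S,D,V$ are linear in the distribution of $\mu$, so we can evaluate them at these measures before normalizing.

By (A.7), all components except the atoms at $\pm b/T$ contribute $O(T^{-8}\phi(T))$ to $S$, $D$, and $V$ on $[0,\Lambda]$. Applying (A.1) to those two atoms gives
$$\frac{T^2D_0(T)}{\phi(T)}\to-\int_{-b}^\infty ve^{-v}dv-\int_b^\infty ve^{-v}dv=(b-1)e^b-(b+1)e^{-b}.$$
The limit is negative at $b=0$ and positive at $b=2$. We may therefore choose $b=b_n$ so that $D_0(T)=0$. Formula (A.1) also gives
$$S_0(T)\le C\phi(T)/T,\qquad V_\pm(\lambda)/\phi(\lambda)\le CT^{-3}\quad\text{for }|\lambda-T|\le1/T.\tag{A.8}$$

The three atoms ensure that $f_0(T+t)\ge c\,\phi(T)e^{-t^2/2}(e^{-Tt}+T^{-10})$. By (A.6),
$$\int\frac{h^2}{f_0}\le\frac{C\theta^2}{\Omega\,\phi(T)}=\frac Cn.\tag{A.9}$$
Thus $\int(\sqrt{f_0+h}-\sqrt{f_0-h})^2\le C/n$, and a bound of the same form holds after normalization. Let $P_\pm$ be the laws of the sample when the means are i.i.d. from the normalized $G_\pm$. Le Cam's inequality gives
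$$\int\min(dP_+,dP_-)\ge\tfrac12\Big(\int\sqrt{dP_+dP_-}\Big)^2\ge\tfrac12(1-C/n)^{2n}\ge c.\tag{A.10}$$

*Step 3: separation.* Since $D_0(T)=0$,
$$D_\pm(T)=\pm\Big(T\int_{|x|>T}h-h(T)-h(-T)\Big).$$
By Cauchy–Schwarz, (A.8), and (A.9), the first term is $O(\sqrt{T\phi(T)/n})=O(\theta/\sqrt\ell)$. By (A.6), $|h(-T)|\le\theta/(\Omega T)$. Hence $D_\pm(T)=\mp(1+o(1))\theta$, both before and after normalization.

Let $r=c\,\theta T^3/\phi(T)=n^{-1/4+o(1)}$, with $c$ small. By Lemma 1 and (A.8), $D_+\le-\theta/2$ and $D_-\ge\theta/2$ on $[T-r,T+r]$. Because $D/\phi$ is increasing, $\Delta\ge\theta r$ on $[0,T]$ under $P_+$, and $\Delta\ge\theta r$ on $[T,\Lambda]$ under $P_-$.

Now $\theta r=cT^3\Omega/n\asymp T^4\ell/n$. By (A.10) and Lemma A.4, every selector has expected regret at least $cT^4\ell/n-CT^4/n$ under one of the two processes. Both belong to $\mathcal Q_4$. ∎

### A.4 Proof of Theorem 1(iii)

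Let $\alpha_n=\sqrt{T\ell/n}$. We show that minimax regret is $(c_*+o(1))\alpha_n$.

**Upper bound.** Define
$$\zeta_\lambda(x)=2\lambda\big(K(x-\lambda)+K(x+\lambda)\big),\qquad\xi(\lambda)=\frac1n\sum_i\big(\zeta_\lambda(X_i)-E[\zeta_\lambda(X_i)]\big).$$

*Step 1: reduction to $\xi$ on $\mathcal A$.* The Fourier transform of $K$ is the indicator of $[-T,T]$, so $\sup|K*f-f|\le1/(\pi T\sqrt n)$. By (1), the bias of $r_n$ is at most $C/\sqrt n$ on $[0,\Lambda]$. For $b\le\Lambda$, let
$$U(b)=\sup_{\lambda\le b}\big(|r_n-R-\xi|+|L_n-R|\big).$$
Lemma A.1 and (A.2) give
$$E[U(b)^2]\le C\big(1+E[X^41(|X|\le b)]\big)/n.$$
In particular, $E[U(\bar\lambda)]\le C/\sqrt n$ by Lemma 2.

On $[0,\Lambda]$ we have $|\zeta_\lambda|\le CT^2$ and $|\partial_\lambda\zeta_\lambda|\le CT^3$. Hence
$$E\sup_{|\lambda-\lambda'|\le\eta}|\xi(\lambda)-\xi(\lambda')|^2\le\eta\,E\int_0^\Lambda(\xi')^2\le\frac{C\eta T^7}n.\tag{A.11}$$
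Since $\xi(0)=0$, the variable $U^*=\sup_{[0,\Lambda]}(|r_n-R|+|L_n-R|)$ has second moment at most $CT^8/n$.

Let $\tilde\lambda$ minimize $L_n$ on $[0,\Lambda]$. If $3U^*\le n^{-1/3}$, then $\tilde\lambda$ and $\widehat\lambda_{PT}$ both lie in $\mathcal A$. Using $r_n(\widehat\lambda_{PT})\le r_n(\lambda^*)+1/n$ and $R(\tilde\lambda)\ge R(\lambda^*)$, we obtain
$$L_n(\widehat\lambda_{PT})-L_n(\tilde\lambda)\le\xi(\lambda^*)-\xi(\widehat\lambda_{PT})+4U(\bar\lambda)+1/n.$$
On the complementary event, the left side is at most $2U^*+1/n$. That event contributes $O(T^8n^{-2/3})$ to the expectation. By (A.3),
$$E[L_n(\tilde\lambda)-\inf L_n]\le2E[Z^21(|Z|>\Lambda/3)]=o(n^{-1/2}).$$
Therefore
$$E[\rho_n(\widehat\lambda_{PT})]\le E|\xi(\lambda^*)|+E\sup_{\mathcal A}|\xi|+C/\sqrt n.\tag{A.12}$$

*Step 2: variances.* Let $v(\lambda)=E[\zeta_\lambda(X)^2]$. We have $\int K^2=T/\pi$, $|K(t)|\le1/(\pi|t|)$, and $v(\lambda)\le8\lambda^2\int_{\mathbb R}K(x-\lambda)^2g(x)\,dx$. Splitting this integral at $|x-\lambda|=c\lambda$ and using Lemma 2 gives
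$$v(\lambda)\le C\big(Te^{-c\lambda^2}+1\big),\qquad\lambda\in\mathcal A.\tag{A.13}$$
In particular, $E|\xi(\lambda^*)|=o(\alpha_n)$.

We need a sharper bound on a fixed interval $[0,A]$. Since $|f(x+t)+f(x-t)-2f(x)|\le C\min(1,t^2)$, we have $E[K(X-x)^2]\le Tf(x)/\pi+C$. For the cross term,
$$\lambda|K(x-\lambda)K(x+\lambda)|\le|K(x-\lambda)|+|K(x+\lambda)|,$$
because one of $|x\pm\lambda|$ is at least $\lambda$. Hence
$$v(\lambda)\le4\lambda^2g(\lambda)T/\pi+C_A\sqrt T,\qquad\lambda\le A.\tag{A.14}$$

If $v\le\bar v$ on a finite set $F\subset[0,\Lambda]$, Bernstein's maximal inequality (Boucheron, Lugosi, and Massart, 2013, Corollary 2.6) gives
$$E\max_F|\xi|\le\sqrt{\frac{2\bar v\log(2|F|)}n}+\frac{CT^2\log(2|F|)}n.\tag{A.15}$$
The set $\mathcal A\cap[A,\Lambda]$ contains a $T^{-7}$-net with $O(T^8)$ points. By (A.11), (A.13), and (A.15),
$$E\sup_{\mathcal A\cap[A,\Lambda]}|\xi|\le\big(Ce^{-cA^2}+o(1)\big)\alpha_n.\tag{A.16}$$

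*Step 3: bounded thresholds.* Take any sequence of data generating processes along which $n\to\infty$. Each $g$ extends to an entire function with $|g(z)|\le e^{(\operatorname{Im}z)^2/2}$, and $R(\lambda^*)\in[0,1]$. By Montel's theorem and (1), along a subsequence $g$ and $\Delta$ converge locally uniformly on $\mathbb C$ to entire functions $g_\infty$ and $\Delta_\infty$. There are two cases.

Suppose first that $\Delta_\infty\not\equiv0$. Choose an open disk containing $[0,A]$ with no zero of $\Delta_\infty$ on its boundary. By Rouché's theorem, $\Delta$ eventually has a fixed number $k$ of zeros $z_{n1},\dots,z_{nk}$ in the disk, counted with multiplicity. The minimum modulus principle, applied to $\Delta(z)/\prod_j(z-z_{nj})$, gives
$$|\Delta(z)|\ge c'\prod_j|z-z_{nj}|$$
in the disk, with $c'>0$ independent of $n$. If $k=0$, then $\mathcal A\cap[0,A]$ is eventually empty. Otherwise it is covered by $k$ intervals of length $O(n^{-1/(3k)})$. By (A.11), (A.13), and (A.15), $E\sup_{\mathcal A\cap[0,A]}|\xi|=O(\sqrt{T/n})=o(\alpha_n)$.

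Suppose instead that $\Delta_\infty\equiv0$. By (1), $g_\infty(\lambda)=be^{-\lambda^2/4}$ for some $b$. Fatou's lemma gives $\int_0^\infty g_\infty\le1$, so $b\le\pi^{-1/2}$. Since $\lambda^2e^{-\lambda^2/4}\le4/e$, (A.14) gives
$$\sup_{[0,A]}v\le\Big(\frac{16}{e\pi^{3/2}}+o(1)\Big)T=(c_*^2+o(1))T.$$
Fix $\epsilon>0$, and choose $p\ge2$ with $(1+\epsilon)(1-1/p)\ge1$. On $[0,A]$, the variable $\partial_\lambda\zeta_\lambda(X)$ is $O(T^2)$ and has second moment $O(T^3)$. Rosenthal's inequality gives $\|\xi'(\lambda)\|_p=O(T^{3/2}/\sqrt n)$.

By Hölder's inequality, the oscillation of $\xi$ on any subinterval of length $\eta=T^{-1-\epsilon}$ is at most $\eta^{1-1/p}(\int_0^A|\xi'|^p)^{1/p}$. This bound has expectation $O(\sqrt{T/n})$. Applying (A.15) to a grid with mesh $\eta$ yields
$$E\sup_{[0,A]}|\xi|\le\big(c_*\sqrt{1+\epsilon}+o(1)\big)\alpha_n.$$

Combine either case with (A.12) and (A.16), and then let $\epsilon\to0$ and $A\to\infty$. Along the subsequence, $\limsup E[\rho_n(\widehat\lambda_{PT})]/\alpha_n\le c_*$. The original sequence was arbitrary, so the bound is uniform over $\mathcal Q_{\rm all}$.

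**Lower bound.** Fix $\epsilon\in(0,1/3]$. In this part, constants may depend on $\epsilon$.

*Step 1: a flat risk function with room for perturbations.* We thicken the tails of the $N(0,1)$ distribution while keeping risk flat near $\lambda=2$. Put
$$J=\lceil T^2/\sqrt\ell\,\rceil,\qquad\eta=e^{-8J}=n^{-o(1)},\qquad\beta=\frac14-\frac\epsilon2,\qquad\nu=(2\epsilon)^{-1/2}\phi_{1/\epsilon-1}.$$
Then $(\nu*\phi)(x)=\phi_2(x)e^{\beta x^2}=(4\pi)^{-1/2}e^{-\epsilon x^2/2}$, and $\nu(u)\ge ce^{-u^2/4}$. Define
$$q_0=\phi+\eta\nu-\eta\,\phi\sum_{k=0}^{J-1}\frac{\beta^kp_{2k}}{k!}.$$
Since $\beta^k|p_{2k}(u)|\le E[(u^2+Z^2/2)^k]$, the last term has absolute value at most
$$\eta\,\phi(u)\,8^JE\big[e^{(u^2+Z^2/2)/8}\big]\le C\eta\,8^Je^{-3u^2/8}.$$
On the other hand, $\phi+\eta\nu\ge2\sqrt{\eta\phi\nu}\ge c\sqrt\eta\,e^{-3u^2/8}$. Because $8^J\sqrt\eta\to0$,
$$q_0=(1+o(1))(\phi+\eta\nu)\quad\text{uniformly on }\mathbb R.\tag{A.17}$$

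By (A.4), $f_0:=q_0*\phi=\phi_2F$, where
$$F(x)=1+\eta\sum_{k\ge J}\frac{(\beta x^2)^k}{k!}.$$
The function $F$ increases on $[0,\infty)$. Since $J\log J/\log n\to\infty$, we have $F(3)\le1+1/n$.

For an even function $f$, write
$$\mathcal R[f](\lambda)=\int_{-\lambda}^\lambda(x^2-2)f(x)\,dx+4\lambda f(\lambda).$$
This equals $R(\lambda)-1$ when $f$ is the density of $X$. As in (1), $\mathcal R[f_0]'=4\lambda\phi_2F'$. Hence
$$\mathcal R[f_0]\ge0\ \text{ on }[0,\infty],\qquad\mathcal R[f_0]\le C/n\ \text{ on }[0,3].\tag{A.18}$$

*Step 2: many narrow dips.* Let $\operatorname{sinc}y=(\sin y)/y$, and put
$$\tau=(1-\epsilon)T,\qquad8\theta=(1-\epsilon)c_*\alpha_n,\qquad M=\lfloor T/\ell^2\rfloor,\qquad\lambda_j=2+j\ell/T,$$
for $j=1,\dots,M$. All estimates below are uniform in $j$. Define
$$\Psi(x)=e^{-\epsilon x^2/2}\operatorname{sinc}(x/\sqrt J)^{6J},$$
$$h_j(x)=-\theta\,\frac{\Psi(x)}{\Psi(2)}\big[\operatorname{sinc}(\tau(x-\lambda_j))+\operatorname{sinc}(\tau(x+\lambda_j))\big].$$
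The function $\Psi$ converges locally uniformly to $e^{-(1+\epsilon/2)x^2}$. The bound $|\operatorname{sinc}y|\le e^{-\min(y^2,4)/6}$ and (A.17) give
$$\Psi(x)^2\le e^{-\epsilon x^2}\big(e^{-2x^2}+\eta\big)\le Cf_0(x).\tag{A.19}$$

Sinc is the characteristic function of the uniform law on $[-1,1]$. So $h_j$ is a mixture of the functions $\phi_{1/\epsilon}(x)e^{\mathrm i\omega x}$, with respect to a complex measure of total variation $O(\theta)$. This measure is supported on $|\omega|\le\tau+6\sqrt J=(1-\epsilon+o(1))T$. A normal posterior calculation gives
$$\phi_{1/\epsilon}(x)e^{\mathrm i\omega x}=\int\phi(x-u)\,\phi_{1/\epsilon-1}(u)\exp\Big(\frac{\mathrm i\omega u+\omega^2/2}{1-\epsilon}\Big)du.$$
Taking real parts, we find that $h_j=q_j*\phi$ for a real function $q_j$ with
$$|q_j|\le\theta\,n^{(1-\epsilon)/2+o(1)}\nu=o(\eta\nu).$$

Let $P_0$ and $P_j$ be the processes whose means are i.i.d. with densities proportional to $q_0$ and $q_0+q_j$. By (A.17), these densities are positive, their normalizing constants tend to one, and their fourth moments tend to $3$. So the processes belong to $\mathcal Q_4$.

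*Step 3: the dips cannot be located.* The likelihood ratio of one observation under $P_j$ relative to $P_0$ is $1+u_j$, where $E_0[u_j]=0$ and $\sup|u_j|\to0$. It is a constant multiple of $1+h_j/f_0$, so
$$E_0[u_j^2]\le(1+o(1))\int\frac{h_j^2}{f_0}\le(1+o(1))\frac{2\pi\theta^2}{\tau\phi_2(2)}=(1-\epsilon+o(1))\frac\ell n.\tag{A.20}$$
To verify the second inequality, consider first the points within $T^{-1/2}$ of $\pm\lambda_j$. There we use $\lambda_j\to2$, $f_0\ge\phi_2$, and $\int\operatorname{sinc}^2(\tau x)\,dx=\pi/\tau$. By (A.19), the remaining points contribute $O(\theta^2T^{-3/2})$.

Since $\log M\sim\ell/2$, the log likelihood ratio of the sample has, under $P_j$, mean at most $(1-\epsilon+o(1))\log M$ and variance $O(\log M)$. By Chebyshev's inequality, it exceeds $(1-\epsilon/2)\log M$ with probability $o(1)$.

The intervals $N_j=\{\lambda:|\lambda-\lambda_j|<\ell/(2T)\}$ are disjoint. Every selector therefore satisfies
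$$\frac1M\sum_jP_j(\widehat\lambda\in N_j)\le o(1)+M^{-\epsilon/2}\sum_jP_0(\widehat\lambda\in N_j)=o(1).\tag{A.21}$$

*Step 4: the cost of missing the dip.* By Cauchy–Schwarz and (A.20), $\int|x^2-2|\,|h_j(x)|\,dx=o(\theta)$. Moreover, $4\lambda h_j(\lambda)$ equals $-(8+o(1))\theta$ at $\lambda_j$. It is $O(\theta/\ell)$ for non-negative $\lambda\notin N_j$, because $\lambda\Psi(\lambda)$ is bounded. By (A.18), the risk under $P_j$ satisfies
$$R(\lambda)-R(\lambda_j)\ge(8-o(1))\theta\qquad\text{for all }\lambda\in[0,\infty]\setminus N_j.$$
On $\mathcal Q_4$, Lemma A.1 and (A.2) give
$$E\sup_{[0,\infty]}|L_n-R|\le C/\sqrt n.\tag{A.22}$$
Since regret is non-negative,
$$E_j[\rho_n(\widehat\lambda)]\ge(8-o(1))\theta\,P_j(\widehat\lambda\notin N_j)-C/\sqrt n.$$
Average over $j$ and use (A.21). This gives $\mathcal M_n(m_{PT},\mathcal Q_4)\ge(1-\epsilon-o(1))c_*\alpha_n$, and $\epsilon$ was arbitrary. ∎

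### A.5 Remaining proofs

**Proof of Corollary 1.** Expected regret exceeds excess risk by $\inf R-E[\inf L_n]\ge0$, which gives the upper bounds. For lasso, this difference is at most $CT^4/n$, by Lemma A.4 applied to the constant $\lambda^*$. For pretest on $\mathcal Q_4$, it is at most $C/\sqrt n$ by (A.22). Both are of smaller order than the rates in Theorem 1, so the lower bounds hold on $\mathcal Q_4$. They pass to $\mathcal Q_{\rm fix}$ because the average of minimal compound risk is at most minimal integrated risk. ∎

**Proof of Theorem 2.** Let $e_i=x_i-\mu_i$ and $v_i(\lambda)=X_i-m(X_i,\lambda)$. Up to a term free of $\lambda$, the CV criterion is $nL_n(\lambda)+2\langle e,v(\lambda)\rangle$. For $r\in(0,\infty]$, put
$$\Gamma(r)=\sup\big\{|\langle e,v(\lambda)\rangle|:\|v(\lambda)\|\le r\big\}.$$
Each $v_i$ has constant sign, and $|v_i|$ increases from $0$ to $|X_i|$. The constraint thus defines an interval of $\lambda$, on which the suprema $b_i$ of $|v_i|$ satisfy $b_i\le|X_i|$ and $\|b\|\le r$. Applying Lemma A.1 conditionally on all $(X_i,\mu_i,\sigma_i)$ gives
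$$E[\Gamma(r)^2]\le C\min\Big\{\bar\sigma^2r^2,\ \sum_iE[\sigma_i^2X_i^2]\Big\}.$$
We always have $n\rho_n(\widehat\lambda)\le4\Gamma(\infty)$. Markov's inequality gives the second bound in the theorem.

For the first bound, comparison with $\lambda=0$ shows that $\|v(\widehat\lambda)\|\le2\|\boldsymbol X-\boldsymbol x\|$. Likewise, $\|v(\lambda)\|\le2\|\boldsymbol X-\boldsymbol\mu\|$ whenever $L_n(\lambda)\le L_n(0)$. If both right sides are at most $r$, then $n\rho_n(\widehat\lambda)\le4\Gamma(r)$. Hence
$$P\big(\rho_n(\widehat\lambda)>\epsilon\big)\le\frac{Cn\bar\sigma^2}{r^2}+\frac{C\bar\sigma^2r^2}{n^2\epsilon^2}.$$
Take $r^2=n^{3/2}\epsilon$. ∎
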